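# SEMIDEFINITE FEASIBILITY AND MATRIX COMPLETION HAVE NO STRONGLY POLYNOMIAL ALGORITHM IN THE REAL NUMBER MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm in the real number model is strongly polynomial if its number of operations is polynomial in the number of input entries and, on rational inputs, the numbers it computes have polynomial size. We show, without any unproved hypothesis, that semidefinite feasibility has no such algorithm, even when all blocks have order at most two. Any algorithm whose numbers have polynomial size needs exponentially many operations. This remains true if the algorithm may extract real roots of polynomials exactly, at a cost equal to the degree, and an algebraic number is charged only its Weil height. Without root extraction, an exponential bound already holds for positive semidefinite and Euclidean distance matrix completion on circuits. In that model, these problems are strongly polynomial on a class of graphs closed under subgraphs if and only if its circuits have bounded length. Our algorithms have no access to digits or denominators, and the complexity in the bit model remains open.

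**Key words.** semidefinite programming, second-order cone programming, matrix completion, strongly polynomial algorithm, real number model, height

**AMS subject classifications.** 15A83, 68Q17, 90C22, 11G50

## 1. Introduction.

**1.1. The completion and feasibility problems.** Let $G=(V,E)$ be a graph. An instance of the *positive semidefinite (psd) matrix completion problem* **(P)** prescribes rational entries of a symmetric matrix on $E$ and on part of the diagonal. It asks whether the other entries can be chosen to make the matrix psd. We write $(\mathbf P_s)$ when the whole diagonal is prescribed. In the *Euclidean distance matrix completion problem* **(D)**, one asks for points $p_i$ $(i\in V)$, in any dimension, with prescribed values of $\|p_i-p_j\|^2$ on $E$.

Both are cases of the *semidefinite feasibility problem* **(F)**: given rational symmetric matrices $Q_0,\dots,Q_p$ of order $n$, decide whether

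$$Q_0+z_1Q_1+\dots+z_pQ_p\succeq0\quad\text{for some }z\in\mathbf R^p. \tag{1.1}$$

If the matrices share a block diagonal form with blocks of order at most two, this is a second-order cone program.

Laurent [18] studied the completion problems in both the bit model and the real number model [7]. For chordal graphs, the procedure of Grone, Johnson, Sá and Wolkowicz [15] uses few arithmetic operations, and she reorganized it to keep its numbers short as well. For circuits she gave algorithms that use square roots or arccosines, and left the bit complexity open. We ask whether circuits, and semidefinite programs in general, admit an algorithm with both few operations and short numbers.

**1.2. Strongly polynomial algorithms.** We unroll an algorithm on $m$ input numbers into a finite tree whose leaves accept or reject. Each inner node of an *arithmetic algorithm* costs one and does one of the following:

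- it introduces a rational constant;
- it applies $+,-,\times$ or $\div$ to inputs or earlier results;
- it branches three ways on the sign of an input or earlier result.

An *algorithm with roots* may also, at cost $d$, compute the $j$-th smallest distinct real root of a monic polynomial of degree $d$ whose coefficients are inputs or earlier results. Thus it can compute square roots and eigenvalues exactly.

The *cost* of an algorithm is the largest cost of a path. The algorithm must be defined and correct on all rational instances of its problem. Trees for different dimensions may be unrelated. There is no rounding operation and no access to numerators or denominators.

If an algebraic number $\alpha$ has primitive minimal polynomial $a\prod_{i=1}^N(U-\alpha_i)\in\mathbf Z[U]$ with $a>0$, its *height* is

$$h(\alpha)=\frac1N\Big(\log a+\sum_{i=1}^N\log^+|\alpha_i|\Big),$$

where $\log^+=\max(0,\log)$. For a rational number this is essentially the bitlength. For an irrational number it is a generous measure of size, since the degree $N$ is not charged.

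Let $c$ be a positive integer. An algorithm has *growth exponent* $c$ if, whenever its $m$ inputs are rationals of height at most $s$, every number occurring in the computation has height at most $(m+s)^c$. A family of algorithms is *strongly polynomial* if it has a fixed growth exponent and its cost is polynomial in $m$.

Tardos [25] gave a strongly polynomial algorithm for combinatorial linear programs. According to the account of Elder [14], a recent preprint [20] gives one for all linear programs, with extensions to convex quadratic objectives and to a single second-order cone constraint. Elder observes that these extensions do not cover the usual encodings of a sum of square roots. For (F), Porkolab and Khachiyan [21] obtained strongly polynomial bounds when $p$ or $n$ is fixed. Ramana [22] placed (F) in NP $\cap$ co-NP over the reals, so NP-hardness is not expected to explain its difficulty.

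Solutions of semidefinite programs can have exponential algebraic degree [19]. The algebraic boundary of the completion problem for circuits is also known; see [24] and the work of Laurent, Mascarin and Telen discussed there. Galois theory yields lower bounds for *constructing* solutions of geometric problems, even with roots [2, 4]. However, a decision algorithm need not construct a solution.

For decision problems, a standard argument shows that some test of an arithmetic algorithm vanishes on the boundary of the accepted set. This gives lower bounds for parallel time [10] and in Koiran's weak model [11], where the degrees of the tests are restricted. Strong polynomiality restricts only their values, in terms of the input length. A test of huge degree might be reached only by very long inputs. With roots there is a second difficulty: the function $\sum_i\sqrt{x_i}-x_0$ takes values of small height, although it vanishes on a hypersurface of exponential degree.

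**1.3. The results.** The following is the main result of the paper.

THEOREM 1.1. *For every $c$ there is an $\varepsilon>0$ such that the following holds for all large $n$. Every algorithm with roots and growth exponent $c$ that decides (F) for order $n$, $n$ variables and blocks of order at most two has cost at least $2^{\varepsilon n}$. Hence neither semidefinite nor second-order cone feasibility has a strongly polynomial algorithm in the sense of Section 1.2, even with roots.*

Problems $(\mathrm P_s)$ and (D) have no strongly polynomial algorithm with roots either (Corollary 5.1). For arithmetic algorithms, circuits already form an obstruction, and among classes closed under subgraphs they are the only one.

THEOREM 1.2. *For every $c$ there is an $\varepsilon>0$ such that, for all large $n$, every arithmetic algorithm with growth exponent $c$ that decides $(\mathrm P_s)$ or (D) on the circuit of length $n$ has cost at least $2^{\varepsilon n}$.*

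THEOREM 1.3. *Let $\mathcal G$ be a class of graphs closed under taking subgraphs. Each of (P), $(\mathrm P_s)$ and (D) has a strongly polynomial arithmetic algorithm on $\mathcal G$ if and only if the circuits in $\mathcal G$ have bounded length.*

In Section 2 we show that small heights on many short inputs force the computed functions to have small degree. Section 3 applies this to circuits, where the boundary of the accepted set has many short rational points. Section 4 proves Theorem 1.1. Its main ingredient is a quantitative Bertini theorem that remains useful for field extensions of exponential degree. Section 5 returns to matrix completion and lists open questions.

## 2. Preliminaries.

**2.1. Degrees of algebraic functions.** Let $F$ be an extension of degree $N$ of $\mathbf C(y)=\mathbf C(y_1,\dots,y_k)$, and let $X_F$ be the normalization of $\mathbf P^k$ in $F$. The *degree* of a divisor on $X_F$ is the degree of its push-forward to $\mathbf P^k$.

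For $u\in F$, let $\delta(u)$ be the degree of the divisor of poles of $u$, divided by $N$, with $\delta(0)=0$. This is the usual height over a function field [8], and it does not depend on $F$. If $\Phi(y,u)=0$ with $\Phi(y,U)$ irreducible over $\mathbf C$, Gauss's lemma gives

$$\delta(u)=\deg_y\Phi/\deg_U\Phi, \tag{2.1}$$

where $\deg_y$ is the total degree in $y$. The same formula holds for $\Phi$ irreducible over $\mathbf Q$, since its complex factors are conjugate. By comparing poles, and using $\delta(1/v)=\delta(v)$, we get

$$\delta(u\circ v)\le\delta(u)+\delta(v),\qquad \delta(w)\le\delta(c_1)+\dots+\delta(c_d), \tag{2.2}$$

for each arithmetic operation $\circ$ and each root $w$ of $U^d+c_1U^{d-1}+\dots+c_d$.

Let $\rho(F)$ be the degree of the ramification divisor of $X_F\to\mathbf P^k$, divided by $N$. If $[F(u):F]=d$, then

$$\rho(F(u))\le\rho(F)+2d^2\delta(u). \tag{2.3}$$

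Indeed, a prime divisor of $X_F$ that ramifies in $F(u)$ lies under a pole of $u$ or is a zero of the discriminant of the monic minimal polynomial of $u$. These divisors have total degree at most $N(d+2d(d-1))\delta(u)$. Each contributes at most $d$ times its degree to the new ramification.

**2.2. Heights of the values of an algebraic function.** The next lemma uses an interpolation determinant, in the manner of Bombieri and Pila [9] and of Michel Laurent [17]. Its bound does not depend on the coefficients of $\Phi$, and the specializations $\Phi(t,\cdot)$ need not be irreducible.

LEMMA 2.1. *Let $\Phi\in\mathbf Q[t,U]$ be irreducible, of degree $D\le E$ in $t$ and degree $N$ in $U$, where $1\le N\le E$. Let $I$ be a set of at least $400E^5$ consecutive integers. If $\Phi(t,\cdot)$ has a root $\alpha_t$ of height at most $B$ for every $t\in I$, then $D/N\le12B+50$.*

*Proof.* We may assume $D\ge1$. Set $J=2E^2$ and $Q=DJ\le2E^3$. The polynomial

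$$\Phi(t,0)\,\Phi(t,1)\,\mathrm{Res}_U(\Phi,\partial_U\Phi)$$

is nonzero and has at most $3E^2$ zeros. After an integer translation of $t$, we may therefore assume that the disc $|t|\le18Q$ contains none of them and that its integer points lie in $I$. On this disc the roots of $\Phi$ are holomorphic functions $u_1,\dots,u_N$ omitting $0$ and $1$.

*A lower bound.* Take the least $s$ with $\sum_{t=1}^s\deg\alpha_t\ge DJ+DN$. This sum is at most $DJ+DN+N\le2Q$, so $s\le2Q$. Form a matrix with one row for each pair $(t,\beta)$, where $1\le t\le s$ and $\beta$ is a conjugate of $\alpha_t$. The entries of this row are $t^a\beta^b$ for $0\le a<D$ and $0\le b<J$.

The matrix has rank $Q$. Otherwise its kernel, being Galois invariant, would contain a nonzero rational polynomial vanishing at all the pairs. That polynomial has degree less than $D$ in $t$, so it is coprime to $\Phi$. By Bézout's theorem on $\mathbf P^1\times\mathbf P^1$, the two have fewer than $DJ+DN$ common zeros, a contradiction.

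Let $a_t>0$ be the leading coefficient of the primitive minimal polynomial of $\alpha_t$. The product of $a_t$ with any set of distinct conjugates of $\alpha_t$ is an algebraic integer. So every minor of order $Q$, multiplied by $\prod_ta_t^J$, is an algebraic integer. The Galois group permutes these numbers up to sign, and a nonzero algebraic integer has a conjugate of modulus at least one. Hence some minor $\Delta$ satisfies

$$\log|\Delta|+J\sum_{t=1}^s\log a_t\ge0. \tag{2.4}$$

*An upper bound.* In each row of $\Delta$ we have $\beta=u_i(t)$ for some $i$. Replace the entries of that row by $(zt)^au_i(zt)^b$. The resulting determinant $\Delta(z)$ is holomorphic for $|z|\le e$.

Suppose that $m_i$ rows use the branch $u_i$. They are values of one vector function. When they are expanded in Taylor series, a term contributes to the determinant only if these rows use distinct Taylor coefficients. So $\Delta(z)$ vanishes at $0$ to order at least

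$$\sum_i\binom{m_i}2\ge\frac Q2\Big(\frac QN-1\Big).$$

By Schottky's theorem in Ahlfors's form [1], a holomorphic function $f$ on the unit disc omitting $0$ and $1$ satisfies $\log|f(w)|\le\frac{1+|w|}{1-|w|}(7+\log^+|f(0)|)$. Applying this on the disc of radius $16Q$ about $t$ gives $\log^+|u_i(zt)|\le21+3\log^+|\beta|$ for $|z|=e$. The Schwarz lemma now yields

$$\log|\Delta|\le-\frac Q2\Big(\frac QN-1\Big)+Q\log Q+QD\log(6Q)+21JQ+3J\sum_{(t,\beta)}\log^+|\beta|.$$

We have $\sum_t\log a_t+\sum_{(t,\beta)}\log^+|\beta|\le2QB$. Combining this with (2.4) and dividing by $JQ/2$, we obtain

$$\frac DN\le12B+42+\frac{1+2(E+1)\log(12E^3)}{2E^2}\le12B+50.\qquad\square$$

**2.3. From heights to degrees.**

PROPOSITION 2.2. *There is an absolute integer constant $C_0$ with the following property. Let $\varphi\in\mathbf Q(y_1,\dots,y_k)^m$, with $k\ge2$, be regular on $(0,\infty)^k$, and let $\delta(\varphi_i)\le d_0$ for a positive integer $d_0$. Consider an algorithm with roots of cost at most $T$, where $T\ge m$, that is defined on $\varphi(y)$ for all positive rational $y$. Set $Y=(2^Td_0)^{C_0}$. Suppose that all numbers occurring on the inputs $\varphi(y)$, $y\in\{1,\dots,Y\}^k$, have height at most $B$.*

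*Then some $y^*\in\{1,\dots,Y\}^k$ has a connected real neighborhood $O$ such that:*

(i) *all inputs $\varphi(y)$, $y\in O$, follow the same path;*

(ii) *each number occurring on this path is an analytic algebraic function $u$ of $y\in O$, which is identically zero or nowhere zero;*

(iii) *each such function satisfies $\delta(u)\le12B+50$.*

*Proof.* Run the tree formally on $\varphi$ in an algebraic closure of $\mathbf Q(y)$. Choose any child at each test and any root at each root node, and stop at a leaf or at a division by zero. There are at most $3^T$ such runs, each with at most $2T$ values. Every value has degree at most $2^T$ over $\mathbf Q(y)$, and has $\delta\le2^Td_0$ by (2.2).

Let $\Psi(y,U)$ be the product of the distinct irreducible rational polynomials of all these values and of $0$. Its degree is at most some integer $E=(2^Td_0)^{O(1)}$. The polynomial $G=\mathrm{Res}_U(\Psi,\partial_U\Psi)$ is nonzero and has degree at most $2E^2$.

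On a small ball about a positive real point with $G\ne0$, the roots of $\Psi$ are holomorphic functions that take distinct values at every point. One of them is $0$. Complex conjugation permutes them, so each is real either at all real points of the ball or at none. The real ones keep their signs and their order.

It follows, by induction along the tree, that the actual computation follows one path on the real points of the ball, and that its values are among these functions. Each operation is defined there because it is defined at the rational points. This gives (i) and (ii) near every positive point where $G\ne0$.

We now choose a line $y=a+tb$. Let $\Phi$ be a complex irreducible factor of $\Psi$, of total degree $f$. For general $(a,b)$, the polynomial $\Phi(a+tb,U)$ is irreducible of degree $f$, by Bertini's theorem [16]. By Ruppert's theorem [23], the reducible plane curves of degree $f\ge2$ are the common zeros of forms of degree $f^2-1$ in the coefficients. So irreducibility is guaranteed by the nonvanishing of a nonzero polynomial in $(a,b)$ of degree at most $f^3$. A further polynomial of degree at most $f$ guarantees $\deg_t\Phi(a+tb,U)=\deg_y\Phi$.

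We impose these conditions for all factors $\Phi$, together with $G(a)\ne0$, which preserves the degrees in $U$. Their product has degree at most $4E^3$. So they hold for some $a,b$ with entries in $\{1,\dots,4E^3+1\}$.

The polynomial $G(a+tb)$ has at most $2E^2$ zeros. Hence there is an interval of nonnegative values $t=O(E^7)$ that contains $400E^5$ integers and no zero. For a suitable $C_0$, the corresponding integer points $a+tb$ lie in $\{1,\dots,Y\}^k$.

The path is constant near this segment. By (2.1), each computed function $u$ has the same $\delta$ as its restriction to the segment. The irreducible rational polynomial of that restriction divides $\Psi(a+tb,U)$. So Lemma 2.1 gives (iii), and we may take any of these integer points as $y^*$. $\square$

## 3. The Matrix Completion Problem for Circuits.

In this section all algorithms are arithmetic.

**3.1. An exponential lower bound.** We apply Proposition 2.2 twice: first on the boundary of the accepted set, and then in a small box next to it.

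*Proof of Theorem 1.2.* Write $n=k+1$ and let $x_0,\dots,x_k$ be the entries on the edges. For $(\mathrm P_s)$, fix all diagonal entries to be $1$. Let $T$ be the larger of $n$ and the cost of the resulting algorithm.

For (D), set $\omega(s)=s^2$ and $\theta_i=y_i$. For $(\mathrm P_s)$, set $\omega(s)=\cos s$ and $\theta_i=2\arctan(1/(k+y_i))$, so that $\sum_i\theta_i<\pi$. In both cases let

$$\varphi(y)=\big(\omega(\theta_1+\dots+\theta_k),\ \omega(\theta_1),\dots,\omega(\theta_k)\big).$$

This is a rational map over $\mathbf Q$ with $\delta(\varphi_i)\le2k$. In the second case this follows from $\exp(\sqrt{-1}\,\theta_i)=(k+y_i+\sqrt{-1})/(k+y_i-\sqrt{-1})$.

For positive $y$ the instance $\varphi(y)$ is completable, using points on a line or unit vectors in a plane. It ceases to be completable when $x_0$ is slightly increased, for (D), or decreased, for $(\mathrm P_s)$. This is the triangle inequality for distances or for angles.

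Apply Proposition 2.2. Here $\log Y=O(T)$, and the inputs concerned have height $O(T^2)$. So we can take $B=T^{O(c)}$ with $B\ge1$. Let $x^*=\varphi(y^*)$.

*A test of large degree.* The values along the path of $x^*$ are rational functions of $x=(x_0,\dots,x_k)$ that are regular at $x^*$. Some tested function vanishes at $x^*$ without being the zero function. Otherwise all nearby inputs would follow the same path and be accepted. Let $f$ be the first such function and $P$ its numerator.

By (ii), $P\circ\varphi$ vanishes near $y^*$. By analytic continuation,

$$P\big(\omega(\theta_1+\dots+\theta_k),\omega(\theta_1),\dots,\omega(\theta_k)\big)=0\quad\text{for all }\theta.$$

The function $\omega$ is even. So for general $\theta$, the nonzero polynomial $P(\,\cdot\,,\omega(\theta_1),\dots,\omega(\theta_k))$ has the $2^{k-1}$ distinct roots $\omega(\theta_1\pm\dots\pm\theta_k)$. Therefore

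$$\delta(f)\ge2^{k-1}. \tag{3.1}$$

*Many short inputs reach this test.* Every nonzero number occurring on input $x^*$ is rational of height at most $B$, so its modulus lies in $[e^{-B},e^B]$. If the operands of an operation are changed by at most $\eta\le e^{-B}/2$, its result therefore changes by at most $4e^{3B}\eta$.

Each function tested before $f$ is identically zero or has modulus at least $e^{-B}$ at $x^*$. Hence every input $x$ with

$$\|x-x^*\|_\infty\le(4e^{3B})^{-T-1}$$

reaches the test of $f$.

Let $q=\lceil2Y(4e^{3B})^{T+1}\rceil$, and apply Proposition 2.2 to the map $y\mapsto x^*+y/q$ in $k+1$ variables. The inputs concerned lie inside the above box and have height $O(TB)$. So the numbers computed from them have height $T^{O(c^2)}$. One of the computed functions is $f(x^*+y/q)$, which has the same $\delta$ as $f$. By (iii) and (3.1), we get $2^{k-1}\le T^{O(c^2)}$. $\square$

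**3.2. Graphs without long circuits.** We use the following gluing property, a special case of the chordal theorems [15, 3]. Two psd matrices, or two distance matrices, that agree on their common indices have a common extension of the same kind.

LEMMA 3.1. *For every $k$ there is a number $f(k)$ with the following property. If $G$ has no circuit longer than $k$, then an instance of (P) or (D) on $G$ is completable if and only if all its restrictions to at most $f(k)$ nodes are completable.*

*Proof.* Completions of the blocks of $G$ can be glued, after raising each unspecified diagonal entry to a common value. So we may assume that $G$ is 2-connected. Its paths then have at most $p$ nodes, where $p$ depends only on $k$ [12].

Take a depth-first search tree, and let $A(v)$ consist of $v$ and its ancestors. Call $S$ a *$v$-set* if it consists of $A(v)$ and some descendants of $v$. Let $C(v,S)$ be the convex set of matrices indexed by $A(v)$ that extend to a completion on $S$. Write $C(v)$ when $S$ contains all the descendants.

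Suppose that the subtree at $v$ has height at most $j$. We claim that a matrix $M$ lies in $C(v)$ if it lies in $C(v,S)$ for all $v$-sets with $|S|\le p(p+1)^j$. This is clear for leaves.

Let $w$ be a child of $v$. The symmetric extensions of $M$ to $A(w)$ form an affine space of dimension at most $p$. Consider the sets $C(w,S)$ with $|S|\le p(p+1)^{j-1}$. Any $p+1$ of them meet in this affine space, because the union of the corresponding $w$-sets is a $v$-set of size at most $p(p+1)^j$. By Helly's theorem they all meet there. By induction, $M$ extends to a member of $C(w)$. No edge joins the subtrees of different children, so gluing along $A(v)$ proves the claim.

At the root, the sets $C(v,S)$ are intervals. One more application of Helly's theorem gives the lemma with $f(k)=2p(p+1)^p$. $\square$

*Proof of Theorem 1.3.* If the circuit lengths are unbounded, apply Theorem 1.2. Otherwise, test the polynomially many restrictions in Lemma 3.1. By quantifier elimination, each test is one of finitely many fixed Boolean combinations of polynomial inequalities with integer coefficients. This algorithm is strongly polynomial. $\square$

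## 4. The Feasibility Problem for Algorithms with Roots.

With square roots, (D) on a circuit is strongly polynomial in our sense: one checks the triangle inequalities, as in [18]. We therefore pass to sums of $\ell$-th roots, where $\ell$ is a prime exceeding the cost of the algorithm.

The danger is that a computed function may vanish on the boundary along just one of its exponentially many branches. We exclude this by showing that the branches stay conjugate when restricted to the boundary.

**4.1. Restricting a cover to a line.** Let $F$ have degree $N$ over the function field of a projective space, and let $H$ be a hyperplane that is unramified in $F$. Let $F_1,\dots,F_r$ be the function fields of the prime divisors above $H$. Their degrees $N_i$ over $\mathbf C(H)$ sum to $N$. We call $H$ *inert* if $r=1$. The *defect* of $H$ is the ramification lost under restriction:

$$\mathrm{def}(H)=N\rho(F)-\sum_{i=1}^rN_i\rho(F_i).$$

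The following lemma combines the Hodge index theorem with the classical Zeuthen–Segre count of the singular members of a pencil. What matters for us is that its degree bound is linear in $N$. We refer to [5] for standard facts on surfaces.

LEMMA 4.1. *Let $F$ have degree $N$ over $\mathbf C(\mathbf P^2)$, and set $\rho=\rho(F)$. There is an effective divisor $\Delta$ in the dual plane, of degree at most $13N(\rho+1)^2$, such that every line $L$ unramified in $F$ satisfies*

$$0\le N-\frac1N\sum_iN_i^2\le\mathrm{def}(L)\le2\,\mathrm{mult}_L\Delta.$$

*Proof.* Let $X$ be the minimal resolution of $X_F$, with map $\pi:X\to\mathbf P^2$. Let $K_X$ be its canonical class and $A$ the pullback of the class of a line. Then $A^2=N$. By minimality, $K_X\cdot C\ge0$ for every curve $C$ contracted by $\pi$. The ramification divisor $R\sim K_X+3A$ is effective, and $R\cdot A=\rho N$. The preimage of a general line is a smooth connected curve of genus $g$, where

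$$2g-2=K_X\cdot A+N=(\rho-2)N.$$

*The lower bound.* Write $\pi^*L=C_1+\dots+C_r+Z$, where $A\cdot C_i=N_i$ and $Z$ is effective and contracted. Let $g_i$ be the geometric genus of $C_i$. By the Riemann–Hurwitz formula,

$$\mathrm{def}(L)=2g-2-\sum_i(2g_i-2). \tag{4.1}$$

Adjunction and the Hodge index theorem give

$$2g_i-2\le K_X\cdot C_i+C_i^2\le K_X\cdot C_i+N_i^2/N.$$

Since $\sum_iK_X\cdot C_i\le K_X\cdot A$, summing proves the lower bound.

*Euler characteristics.* Let $\chi$ denote the topological Euler characteristic, and set $\mu(L)=\chi(\pi^{-1}L)+2g-2$. Suppose that the reduced curve $W=\pi^{-1}L$ has $s$ components, of total geometric genus $\gamma$, and that the delta invariants of its singular points sum to $\sigma$. We have $W\sim A-Z'$ with $Z'$ effective and contracted. As $K_X\cdot Z'\ge0$ and $Z'^2\le0$, adjunction gives

$$2\gamma-2s+2\sigma=K_X\cdot W+W^2\le2g-2.$$

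Comparison with the normalization gives $\chi(W)\ge2s-2\gamma-\sigma$. Together these imply $\mu(L)\ge g-\gamma+s-1$.

For $q\in\mathbf P^2$, let $\gamma_q$ be the total geometric genus of the curves contracted to $q$. Then $\gamma=\sum_ig_i+\sum_{q\in L}\gamma_q$ and $s\ge r$. By (4.1),

$$\mu(L)+\sum_{q\in L}\gamma_q\ge\tfrac12\mathrm{def}(L). \tag{4.2}$$

*The divisor $\Delta$.* Let $B_j$ be the components of the branch curve, and let $N-b_j$ be the number of points above a general point of $B_j$. The integers

$$\mu_q=\chi(\pi^{-1}q)-N+\sum_jb_j\,\mathrm{mult}_qB_j$$

vanish for all but finitely many $q$. Computing $\chi(\pi^{-1}L)$ fiber by fiber, and comparing with a general line, we find

$$\mu(L)=\sum_{q\in L}\mu_q+\sum_jb_j\Big(\deg B_j-\sum_{q\in L}\mathrm{mult}_qB_j\Big).$$

The expression in parentheses is zero if $B_j$ is a line. Otherwise it is the multiplicity at $L$ of the dual curve $B_j^\vee$. Indeed, a branch of multiplicity $a$ that has contact $a+b$ with its tangent has a dual branch of multiplicity $b$.

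Let $q^\vee$ denote the pencil of lines through $q$, and set

$$\Delta=\sum_{\deg B_j\ge2}b_jB_j^\vee+\sum_q(\mu_q+\gamma_q)\,q^\vee.$$

The left side of (4.2) is then $\mathrm{mult}_L\Delta$. Applying (4.2) to a general line through $q$ gives $\mu_q+\gamma_q\ge0$. So $\Delta$ is effective.

*The degree of $\Delta$.* Sum the multiplicities over the pencil through a general point. Blowing up the $N$ points of $X$ above that point shows that $\sum\mu(L)=\chi(X)+N-2(2-2g)$. Hence

$$\deg\Delta=\chi(X)+N+4g-4+\sum_q\gamma_q. \tag{4.3}$$

Let $Z_0$ be the reduced union of all contracted curves. The divisor $K_X+Z_0-iA$ has degree $(\rho-3-i)N$ on the preimage of a general line, and it has no sections on $X$ once this number is negative. Restricting successively for $i=0,1,\dots$ gives

$$h^0(K_X)\le h^0(K_X+Z_0)\le\sum_{0\le i\le\rho-3}\big((\rho-3-i)N+1\big)\le\rho^2N.$$

Since $A$ is nef and big, $H^1(X,-A)=0$. Thus $h^1(K_X)=h^1(\mathcal O_X)\le g\le\rho N/2$. The adjunction sequence for $Z_0$ now gives

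$$\sum_q\gamma_q\le h^0(\omega_{Z_0})\le\rho^2N+\rho N/2.$$

Finally, $R$ is nef. If $R\cdot C<0$ for an irreducible curve $C$, then $C^2<0$ and $K_X\cdot C<0$, so $K_X\cdot C=-1$. This forces $A\cdot C=0$, contrary to minimality. Hence $R^2\ge0$ and $K_X^2\ge9N-6\rho N$. By Noether's formula,

$$\chi(X)\le12(1+\rho^2N)+6\rho N-9N.$$

Substituting these bounds in (4.3) gives $\deg\Delta\le13\rho^2N+9\rho N\le13N(\rho+1)^2$. $\square$

**4.2. Towers of extensions of small degree.** Fix an odd prime $\ell$ and an even $k\ge2$. We use the variables $y=(y_0,\dots,y_k)$ and set

$$x=x(y)=(y_0,y_1^\ell,\dots,y_k^\ell),\qquad H:\ y_0=y_1+\dots+y_k.$$

The quantities $\delta$ and $\rho$ refer to the space $\mathbf P^{k+1}$ with affine coordinates $y$, or to its hyperplane $H$ in the case of restrictions.

The extension $\mathbf C(y)/\mathbf C(x)$ is Galois of degree $\ell^k$. Its group $\Gamma$ multiplies $y_1,\dots,y_k$ by $\ell$-th roots of unity. Let $K/\mathbf C(x)$ have degree $N$ prime to $\ell$. It is linearly disjoint from $\mathbf C(y)$. So $K':=K(y)$ has degree $N$ over $\mathbf C(y)$, and $\Gamma$ acts on $K'$ fixing $K$. Consequently, the $\ell^k$ hyperplanes

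$$H_\zeta:\ y_0=\zeta_1y_1+\dots+\zeta_ky_k\qquad(\zeta_i^\ell=1)$$

have the same ramification indices and residue degrees in $K'$, and the same defect if they are unramified.

LEMMA 4.2. *If $N=[K:\mathbf C(x)]$ is prime to $\ell$ and $H$ is unramified in $K'$, then*

$$0\le N-\frac1N\sum_iN_i^2\le\mathrm{def}(H)\le26N(\rho(K')+1)^2\,\ell^{-k/2}.$$

*Proof.* Restrict the cover to a very general plane. By Bertini's theorems [16], it stays irreducible, with the same $N$ and $\rho$. The plane meets each $H_\zeta$ in a general line $L_\zeta$ of $H_\zeta$. So $L_\zeta$ has the same numbers $N_i$ and the same defect as $H$. By Lemma 4.1, it suffices to show that a nonzero form vanishing to order $\nu$ at all the dual points $L_\zeta$ has degree at least $\nu\ell^{k/2}$.

These points have homogeneous coordinates $v_0-\sum_i\zeta_iv_i$, where $v_0,\dots,v_k\in\mathbf C^3$ are very general. For a given degree and a given $\nu$, the absence of such a form is a Zariski open condition on the $v_i$. So one example suffices.

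Take $v_0=(1,0,0)$. With general $\lambda_i$, take $v_i=(0,\lambda_i,0)$ for $1\le i\le k/2$ and $v_i=(0,0,\lambda_i)$ for $i>k/2$. The points then form a grid of side $w=\ell^{k/2}$. The multiplicities of a nonzero polynomial of degree $D$ on such a grid sum to at most $Dw$, by the Schwartz–Zippel lemma with multiplicities [13]. Thus $\nu w^2\le Dw$. $\square$

PROPOSITION 4.3. *Let $\Lambda\ge1$ satisfy*

$$234\,\ell^7\Lambda^2<\ell^{k/2}. \tag{4.4}$$

*Let $K$ be obtained from $\mathbf C(x)$ by adjoining at most $\ell$ elements successively, each having degree less than $\ell$ over the preceding field and satisfying $\delta\le\Lambda$. Then:*

(i) *$H$ is inert in $K'$;*

(ii) *a nonzero $u\in K$ with $\delta(u)\le\Lambda$ has neither a zero nor a pole along the divisor above $H$;*

(iii) *the restriction $\bar u$ of such a $u$ to that divisor satisfies $\delta(u)\le\delta(\bar u)+1$.*

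*Proof.* The degree $N=[K:\mathbf C(x)]$ is prime to $\ell$, and $\rho(K')\le2\ell^3\Lambda$ by (2.3).

(i) We use induction along the tower. If $H$ is inert at the preceding stage, then every prime divisor above $H$ in $K'$ has degree at least $N/\ell$. If one were ramified, the action of $\Gamma$ would give $\rho(K')\ge\ell^{k-1}$, contrary to (4.4). If there were two or more, then $\max_iN_i\le N-N/\ell$, and Lemma 4.2 would give

$$N/\ell\le\mathrm{def}(H)\le26N(3\ell^3\Lambda)^2\ell^{-k/2}.$$

This also contradicts (4.4).

(ii) The divisor above $H$ has degree $N$, and $u$ is fixed by $\Gamma$. A zero or pole there would occur above every $H_\zeta$. This would give $\delta(u)\ge\ell^k>\Lambda$.

(iii) We may assume that $u$ is not constant. For general $a,b\in\mathbf C$, set

$$K_+=K\Big(\sqrt{(u-a)/(u-b)}\Big).$$

The zero divisors of $u-a$ and $u-b$ on $X_{K'}$ are reduced, have no common component, and each have degree $N\delta(u)$. The quadratic extension $K_+'/K'$ ramifies exactly along them. Hence $H$ is unramified in $K_+'$, and $\rho(K_+')=\rho(K')+\delta(u)$.

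On the divisor above $H$, the same construction adds ramification of degree $2N\delta(\bar u)$. This includes the case of constant $\bar u$, where the cover splits into two copies. So the defect of $H$ in $K_+'$ is

$$2\,\mathrm{def}(H)+2N\big(\delta(u)-\delta(\bar u)\big).$$

Since $2N$ is prime to $\ell$, Lemma 4.2 bounds this by $52N(3\ell^3\Lambda)^2\ell^{-k/2}<2N$. As $\mathrm{def}(H)\ge0$, the claim follows. $\square$

**4.3. Comparing a sum of roots with a number.**

THEOREM 4.4. *Let $\ell>4\cdot10^6$ be prime and let $k$ be even, with $32\le k\le\ell-2$. Suppose that an algorithm with roots, of cost less than $\ell$, decides for positive rational inputs whether*

$$x_0\le x_1^{1/\ell}+\dots+x_k^{1/\ell}. \tag{4.5}$$

*Then, on some input consisting of positive integers of height $O(\ell^2)$, a number of height greater than $\ell^{k/4-7}$ occurs in the computation. The implied constant is absolute.*

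*Proof.* Set $B=\ell^{k/4-7}\ge\ell$ and suppose that the conclusion fails. Apply Proposition 2.2, with $T=\ell-1$ and $d_0=\ell$, to

$$\varphi(y_1,\dots,y_k)=(y_1+\dots+y_k,\ y_1^\ell,\dots,y_k^\ell).$$

Here $\log Y=O(\ell)$, so the inputs concerned have height $O(\ell^2)$. We obtain a relatively open set $O$ of positive real points of $H$ on which the path is constant. The functions computed on $O$ have $\delta\le12B+50$.

Set $\Lambda=126\ell^3B$. Then (4.4) holds, because $234\cdot126^2<\ell$. We prove the following assertion by induction along the path.

> There is a complex ball $V\subseteq\mathbf C^{k+1}$, centered at a point of $O$, such that all inputs $x(y)$ with real $y\in V$ follow the path up to the current node. The numbers occurring so far are holomorphic algebraic functions on $V$ with $\delta\le63B$. Each has degree less than $\ell$ over the field generated over $\mathbf C(x)$ by its predecessors.

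The assertion holds at the start. Suppose that it holds at some node, and let $K$ be the field generated over $\mathbf C(x)$ so far. Proposition 4.3 applies to $K$. The elements of $K'$ are meromorphic on $V$. Their order of vanishing along $H\cap V$ is a valuation above $H$, so it is the unique such valuation.

By part (ii) of that proposition, a nonzero $u\in K$ with $\delta(u)\le\Lambda$ has no zero or pole along $H\cap V$. After moving the center within $O$ and shrinking $V$, we can therefore make any given such $u$ nowhere zero on $V$.

*Tests.* The tested function is identically zero or can be made nowhere zero. So all real points of $V$ take the same branch.

*Constants and arithmetic operations.* A divisor is not identically zero, since the algorithm is defined on positive rational inputs. So it can be made nowhere zero. The result $u$ is then holomorphic, and $\delta(u)\le126B\le\Lambda$.

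*Roots.* Let $P$ be the monic polynomial at the node, of degree $d<\ell$, and let $P_0\in K[U]$ be its monic squarefree part. The coefficients of $P_0$ are meromorphic and locally bounded, hence holomorphic. Since $P_0$ divides $P$ and $P$ divides $P_0^d$, the two polynomials have the same roots at every point of $V$.

By (2.2), each root has $\delta\le63dB$. The discriminant of $P_0$ is thus a nonzero element of $K$ with $\delta\le126d^3B\le\Lambda$, and we make it nowhere zero. The roots of $P_0$ are then distinct holomorphic functions. On the real points of $V$, the real roots stay real and keep their order, and the other roots stay nonreal. So the selected root is a holomorphic function $u$ with $\delta(u)\le\Lambda$ and $[K(u):K]<\ell$.

In the last two cases, Proposition 4.3 also applies to $K(u)$. The restriction $\bar u$ is the function computed at this node on $O$. So either $u=0$ or, by part (iii),

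$$\delta(u)\le\delta(\bar u)+1\le12B+51\le63B.$$

This completes the induction.

Thus all real $y$ in some ball centered on $O$ lead to the same leaf. This ball contains positive rational points on both sides of $H$. Their images $x(y)$ satisfy (4.5) on one side and violate it on the other, a contradiction. $\square$

**4.4. Back to semidefinite programming.** We use a standard representation of roots by geometric means (cf. [6]). Suppose that $2^{r-1}<\ell<2^r$. Given $x>0$, set $w_0=x$, introduce variables $w_1,\dots,w_r$, and write $z=w_r$. Let $s_j=z$ if the digit of $2^j$ in the binary expansion of $2^r-\ell$ is one, and let $s_j=1$ otherwise. Consider the constraints

$$\begin{pmatrix}w_j&w_{j+1}\\w_{j+1}&s_j\end{pmatrix}\succeq0\qquad(j=0,\dots,r-1). \tag{4.6}$$

Since $\ell$ is odd, $s_0=z$, so $z\ge0$. The inequalities $w_{j+1}^2\le w_js_j$ give $z^{2^r}\le xz^{2^r-\ell}$, that is, $z\le x^{1/\ell}$. The value $z=x^{1/\ell}$ is attained by taking equality throughout.

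Take one copy of (4.6) for each of $x_1,\dots,x_k$, with last variables $z_1,\dots,z_k$. Add the scalar block $z_1+\dots+z_k-x_0\ge0$. This instance of (F) has order $2kr+1$ and $kr$ variables. It is feasible exactly when (4.5) holds. Its entries are among $0,1,-x_0,x_1,\dots,x_k$.

*Proof of Theorem 1.1.* Set $k=8c+32$ and $r=\lfloor(n-1)/(2k)\rfloor$. By Bertrand's postulate there is a prime $\ell$ with $2^{r-1}<\ell<2^r$. Pad the above instance with zeros to order $n$ and $n$ variables. With three additional steps, an algorithm for (F) then decides (4.5).

On inputs of height $O(\ell^2)$, its numbers have height at most $(O(n^3)+O(\ell^2))^c$. For large $n$ this is less than $\ell^{2c+1}=\ell^{k/4-7}$. By Theorem 4.4, the algorithm for (F) has cost at least $\ell-3$. For large $n$ this exceeds $2^{n/(3k)}$. $\square$

## 5. Further Results and Open Questions.

**5.1. The matrix completion problem for algorithms with roots.** The instances of Section 4.4 can be written as completion problems.

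COROLLARY 5.1. *Neither $(\mathrm P_s)$ nor (D) has a strongly polynomial algorithm with roots. For $(\mathrm P_s)$, this holds already for graphs consisting of two cliques joined by a matching.*

*Proof.* Let $M(z)=Q_0+\sum_iz_iQ_i$ be the pencil of Section 4.4, where $z$ now lists all its variables. Set $R=k(1+x_1+\dots+x_k)$. If the instance is feasible, the solution described there has $|z_i|\le R$ and $M(z)\preceq R\,I$. So the instance is feasible if and only if there is a contraction of the form

$$W=\begin{pmatrix}I-Q_0/R-\sum_it_iQ_i&0\\0&\mathrm{diag}(t)\end{pmatrix}.$$

This form is described by equations $a_j^TWb_j=c_j$. That is clear for the entries required to be zero. For the entry $(\alpha,\beta)$ of the upper block, take $a_j=(e_\alpha,((Q_i)_{\alpha\beta})_{i\ge1})$ and $b_j=(e_\beta,\mathbf 1)$.

Prescribe the Gram matrix of the $a_j$ on one clique, the Gram matrix of the $b_j$ on another, and $c_j$ on the edge joining their $j$-th nodes. If a contraction $W$ satisfies the equations, the psd form $\begin{pmatrix}I&W\\W^T&I\end{pmatrix}$ provides a completion. Conversely, a completion is the Gram matrix of vectors $U_1a_j$ and $U_2b_j$, for partial isometries $U_1,U_2$. Then $W=U_1^TU_2$ is a contraction satisfying the equations.

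This reduction has cost polynomial in $k\log\ell$. For fixed $k$, it sends inputs of height $O(\ell^2)$ to entries of height $O(\ell^2)$. A strongly polynomial algorithm with growth exponent $c$ would therefore contradict Theorem 4.4, for $k=8c+32$ and large $\ell$.

Finally, an instance $(g_{ij})$ of $(\mathrm P_s)$ becomes an equivalent instance of (D) on adding a node $0$ and setting $d_{0i}=g_{ii}$ and $d_{ij}=g_{ii}+g_{jj}-2g_{ij}$ for $ij\in E$. $\square$

**5.2. Open questions.** Our lower bounds need both requirements of strong polynomiality. They do not exclude polynomially many operations on numbers of unrestricted size. Nor do they exclude an operation count that depends on the bitlength, as in Tiwari's algorithm for sums of square roots [26]. They also use correctness on rational inputs arbitrarily close to the boundary, so they do not cover algorithms that are valid only for integer data. In particular, the question in [18] about circuits in the bit model remains open.

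Theorem 1.3 classifies the classes closed under subgraphs only for arithmetic algorithms. It would be interesting to find the corresponding classification for algorithms with roots. A first step would be to decide whether Corollary 5.1 holds for graphs of bounded treewidth.

## REFERENCES

[1] L.V. Ahlfors. *An extension of Schwarz's lemma.* Transactions of the American Mathematical Society, 43:359–364, 1938.

[2] C. Bajaj. *The algebraic degree of geometric optimization problems.* Discrete and Computational Geometry, 3:177–191, 1988.

[3] M. Bakonyi and C.R. Johnson. *The Euclidean distance matrix completion problem.* SIAM Journal on Matrix Analysis and Applications, 16:646–654, 1995.

[4] M.J. Bannister, W.E. Devanny, D. Eppstein, and M.T. Goodrich. *The Galois complexity of graph drawing.* Journal of Graph Algorithms and Applications, 19:619–656, 2015.

[5] W. Barth, K. Hulek, C. Peters, and A. Van de Ven. *Compact Complex Surfaces*, second edition. Springer, 2004.

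[6] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization.* SIAM, 2001.

[7] L. Blum, M. Shub, and S. Smale. *On a theory of computation and complexity over the real numbers.* Bulletin of the American Mathematical Society, 21:1–46, 1989.

[8] E. Bombieri and W. Gubler. *Heights in Diophantine Geometry.* Cambridge University Press, 2006.

[9] E. Bombieri and J. Pila. *The number of integral points on arcs and ovals.* Duke Mathematical Journal, 59:337–357, 1989.

[10] F. Cucker. *$P_{\mathbf R}\ne NC_{\mathbf R}$.* Journal of Complexity, 8:230–238, 1992.

[11] F. Cucker, M. Shub, and S. Smale. *Separation of complexity classes in Koiran's weak model.* Theoretical Computer Science, 133:3–14, 1994.

[12] G.A. Dirac. *Some theorems on abstract graphs.* Proceedings of the London Mathematical Society (3), 2:69–81, 1952.

[13] Z. Dvir, S. Kopparty, S. Saraf, and M. Sudan. *Extensions to the method of multiplicities, with applications to Kakeya sets and mergers.* SIAM Journal on Computing, 42:2305–2328, 2013.

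[14] C.S. Elder. *Square-root comparison, Turnpike, and exact semidefinite feasibility.* arXiv:2611.34535, 2026.

[15] R. Grone, C.R. Johnson, E.M. Sá, and H. Wolkowicz. *Positive definite completions of partial Hermitian matrices.* Linear Algebra and its Applications, 58:109–124, 1984.

[16] J.-P. Jouanolou. *Théorèmes de Bertini et Applications.* Birkhäuser, 1983.

[17] Michel Laurent. *Linear forms in two logarithms and interpolation determinants.* Acta Arithmetica, 66:181–199, 1994.

[18] Monique Laurent. *Polynomial instances of the positive semidefinite and Euclidean distance matrix completion problems.* SIAM Journal on Matrix Analysis and Applications, 22:874–894, 2001.

[19] J. Nie, K. Ranestad, and B. Sturmfels. *The algebraic degree of semidefinite programming.* Mathematical Programming, 122:379–405, 2010.

[20] OpenAI. *Strongly polynomial linear programming.* Preprint, November 2026, as cited in [14].

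[21] L. Porkolab and L. Khachiyan. *On the complexity of semidefinite programs.* Journal of Global Optimization, 10:351–365, 1997.

[22] M.V. Ramana. *An exact duality theory for semidefinite programming and its complexity implications.* Mathematical Programming, 77:129–162, 1997.

[23] W. Ruppert. *Reduzibilität ebener Kurven.* Journal für die reine und angewandte Mathematik, 369:167–191, 1986.

[24] Y. Sekiguchi and S. Tanigawa. *Matrix completion discriminants.* arXiv:2610.21341, 2026.

[25] É. Tardos. *A strongly polynomial algorithm to solve combinatorial linear programs.* Operations Research, 34:250–256, 1986.

[26] P. Tiwari. *A problem that is easier to solve on the unit-cost algebraic RAM.* Journal of Complexity, 8:393–397, 1992.
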